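# Exact Learning Curves for Training Data Entangled Across Queries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Entangled training data usually means inputs that are each entangled with their own reference system. We ask what changes when the inputs are entangled with one another, while every output of the unknown $d$-dimensional unitary is still read by one fixed rank-one projective measurement. After $\tau d^2$ queries, the optimal normalized prediction error tends to $1/(1+\tau)$ for data of the usual kind, whatever its Schmidt rank. For adaptively chosen data entangled across queries it tends to $e^{-\tau}$, for every Schmidt rank from $2$ to $o(d)$. Error $\varepsilon^2$ takes $\Theta(d^2\log(1/\varepsilon)+d^{3/2}/\varepsilon)$ queries for every rank from $2$ to $d/2$, and higher ranks save at most logarithmic factors. These rates are attained by a learner that only counts clicks. If the data must be fixed in advance, ranks up to $d-2$ remain limited by shot noise, while rank $d$ gives the Heisenberg rate $\Theta(d^2/\varepsilon)$.**

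## INTRODUCTION

Quantum no-free-lunch (NFL) theorems bound how well an unknown unitary $U$ can be learned from given training data. When output states are available exactly, entangling each input with a reference reduces the number of inputs needed [1]. Wang et al. [2] studied a more restricted learner, which sees finitely many outcomes of a fixed projective measurement $O=|o\rangle\langle o|$ and must predict $\mathrm{Tr}(OU\rho U^\dagger)$. Their lower bound on the number of queries grows with the Schmidt rank, and they advise against entangled data when measurements are scarce.

In that setting every query consumes a fresh copy of a bipartite state, so different queries are never entangled. Suppose instead that the reference of one input consists of the other inputs. The readout is unchanged, and the data is still the only entangled resource. How fast can the prediction error fall, and what Schmidt rank is needed?

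We answer this question with matching upper and lower bounds. With Schmidt rank two, the error decays exponentially in the number of queries until it is roughly $1/d$, and it follows Heisenberg scaling afterwards. We also find the exact rate of the exponential. To our knowledge, the best earlier upper bound for error $\varepsilon^2$ with this readout was $O(d^2/\varepsilon^2)$ queries, even allowing arbitrary entanglement [3, 4].

## RESULTS

Let $d=2^n\ge 8$ and $D=d-1$. The target $U$ is Haar random, and $|u\rangle=U^\dagger|o\rangle$. A query, or *shot*, sends a system through $U$, measures $\{O,I-O\}$ and destroys the system. The outcome $O$ is called a *click*. A hypothesis $V$ with $|\hat u\rangle=V^\dagger|o\rangle$ has risk $\frac{2}{d(d+1)}(1-|\langle \hat u|u\rangle|^2)$ in the sense of Ref. [2]. We therefore use the normalized prediction error

$$\mathcal L=\mathbb E\big[1-|\langle \hat u|u\rangle|^2\big].$$

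A *training state* is a pure state of $k$ shots and a reference. After its shots are queried, the reference may be measured in any way. The next training state may depend on all earlier outcomes. The data has *Schmidt rank at most $r$* if every shot has Schmidt rank at most $r$ across the cut separating it from the rest of its training state.

Let $\mathcal L_r(Q)$ be the optimal error with $Q$ shots in total. We write $\mathcal L_r^{\rm single}(Q)$ when every training state has $k=1$, and $\mathcal L_r^{\rm fixed}(Q)$ when there is one training state, with $k=Q$. The protocol of Ref. [2], with $N$ states measured $m$ times each, is a single-shot protocol with $Q=Nm$.

**Theorem 1 (Quantum NFL theorem with exact learning curves).** For every $Q$,

$$\mathcal L^{\rm single}_r(Q)\ge\frac{(D-1)^2}{D^2+Q}\quad(r\le d),\qquad \mathcal L_r(Q)\ge\Big(1-\frac1D\Big)^2e^{-Q/(D-r)^2}\quad(r\le d-2).$$

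If $d\to\infty$ and $Q/d^2\to\tau\in(0,\infty)$, then

$$\mathcal L^{\rm single}_r(Q)\to\frac1{1+\tau}\quad\text{for all } r,\qquad \mathcal L_r(Q)\to e^{-\tau}\quad\text{for } 2\le r=o(d).$$

Entangling each shot with its own reference therefore leaves the optimal curve unchanged. For data entangled across shots, rank one means a product state and gives $1/(1+\tau)$, while rank two gives $e^{-\tau}$. Raising the rank further gains nothing as long as $r=o(d)$.

The next theorem covers all dimensions and precisions at once.

**Theorem 2 (Query complexity).** Let $0<\varepsilon\le1/6$. For $2\le r\le d/2$, the number of queries needed for error at most $\varepsilon^2$ is

$$\Theta\!\left(d^2\log\frac1\varepsilon+\frac{d^{3/2}}{\varepsilon}\right),$$

with absolute constants. For $r>d/2$ the same upper bound holds. In that range $\Omega(d^2/\log d)$ queries are necessary, and $\Omega(d^{3/2}/\varepsilon)$ are necessary when $\varepsilon\le d^{-1/2}$.

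For example, error $1/d$ takes $\Omega(d^3)$ queries with single-shot data, and $O(d^2\log d)$ with rank-two data entangled across shots. At high precision the cost is a factor $\sqrt d$ below that of learning all of $U$ with unrestricted coherent access [5].

These protocols adapt the data to earlier outcomes. Without adaptivity, the transition occurs at the top of the range of ranks.

**Theorem 3 (Quantum NFL theorem for fixed data).** For $r\le d-2$,

$$\mathcal L^{\rm fixed}_r(Q)\ge\frac{(D-1)^2}{D^2+QD/(D-r)},\qquad\text{whereas}\qquad \mathcal L^{\rm fixed}_d(Q)=\Theta\big(\min\{1,d^4/Q^2\}\big).$$

Moreover, if $d\to\infty$ and $Q/d^2\to\tau<1/4$, then $\limsup\mathcal L^{\rm fixed}_d(Q)\le1-\tau$.

*Remark.* (i) The upper bounds in Theorems 1 and 2 use no reference system and no measurement other than $O$. (ii) Since $1-\tau<e^{-\tau}$, the restriction on $r$ in the exponential law cannot be dropped. (iii) At high precision, adaptivity saves a factor $\Theta(\sqrt d)$ over every fixed data set.

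## DISCUSSION

Entangled data alone can change the shape of the learning curve, provided the entanglement connects different queries. This is compatible with the negative conclusion of Ref. [2], which concerns single-shot data.

One case is not fully resolved. For adaptive data with $r>d/2$, our bounds match when $\varepsilon\le1/(\sqrt d\log d)$, and otherwise differ by a factor of up to $O(\log^2d)$. The exact curve for $r$ proportional to $d$ is also open. We have not treated lossy detectors, observables of higher rank, or learners that keep quantum memory between adaptively chosen training states.

## METHODS

**Proof sketch.** The main lower bound combines two estimates. A shot supported on a subspace $S$ contributes Fisher information of order at most $1/\mathrm{dist}(u,S)^2$, however it is entangled. A Hardy inequality bounds the mean of $1/\mathrm{dist}(u,S)^2$ by the information the learner already had when it chose $S$. Information can therefore grow at most exponentially, and the Hardy constant gives the exact rate. Separate arguments from representation theory handle high precision and full rank.

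**Intuitive explanation.** Suppose the current guess $e_0$ has error $x$. The learner estimates each coordinate of $u$ with a spin-squeezed state in a plane through $e_0$. Squeezing removes the counting noise that originates inside the plane. The part of $u$ outside the plane acts like a loss of strength about $x$, which shrinks as the guess improves. Spending $hd^2$ queries then adds $h/x$ to the precision $1/x$, where single-shot data adds only $h$. These two rules integrate to $e^{-\tau}$ and $1/(1+\tau)$.

---

# Supplementary Notes

**Roadmap.** Note 1 gives notation, standard facts and related work. Note 2 formalizes the learner and constructs the training data. Notes 3, 4 and 5 prove Theorems 1, 2 and 3.

## Supplementary Note 1. Preliminaries

### A. Notation

Logarithms are natural, and $\mathrm H$ denotes Shannon or von Neumann entropy. Integrals use normalized invariant measures. Put $P_1=|u\rangle\langle u|$ and $P_0=I-P_1$. For a subspace $S$, let $\Pi_S^\perp$ project onto $S^\perp$, and put $x_S=\|\Pi_S^\perp u\|^2$.

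For a unit vector $\zeta\perp u$, let $\partial_\zeta$ be the derivative along $u\cos\theta+\zeta\sin\theta$ at $\theta=0$. Given an orthonormal basis $\{\zeta_j\}$ of $u^\perp$, the $2D$ directions $\zeta_j,i\zeta_j$ define the Fubini–Study gradient and Laplacian. Direct differentiation gives

$$|\nabla x_S|^2=4x_S(1-x_S),\qquad \nabla^2x_S=4(d-\dim S-dx_S).\tag{1}$$

The *information* of an experiment with outcome law $p(y|u)$ is

$$\mathcal I(u)=\frac14\sum_{y:\,p(y|u)>0}\frac{|\nabla p(y|u)|^2}{p(y|u)}.$$

Sums over continuous outcomes are read as integrals.

### B. Representation theory

We use the following standard facts [6]. Let $V^m_\lambda$ be the irreducible representation of $\mathbb U(m)$ with Young diagram $\lambda$, and let $d^m_\lambda$ be its dimension.

- Schur–Weyl duality gives $(\mathbb C^d)^{\otimes Q}=\bigoplus_\lambda V^d_\lambda\otimes W_\lambda$, where $W_\lambda$ is an irreducible representation of the symmetric group, of dimension $f_\lambda$.
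- On restriction to $\mathbb U(m-1)$, $V_\lambda^m$ is the multiplicity-free sum of the $V^{m-1}_\mu$ with $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\lambda_m$. We write $\mu\prec\lambda$.
- If $E_{ij}$ is the Lie algebra action of $|i\rangle\langle j|$, the Casimir operator $\sum_{i,j}E_{ij}E_{ji}$ acts on $V^m_\lambda$ as $\sum_j\lambda_j(\lambda_j+m+1-2j)$.

The Pieri and Weyl formulas give

$$\sum_{\lambda\succ\mu,\ |\lambda|=|\mu|+N}d^m_\lambda=\binom{N+m-1}{N}d^m_\mu,\qquad \frac{d^m_\mu}{d^{m-1}_\mu}=\prod_{j<m}\Big(1+\frac{\mu_j}{m-j}\Big).\tag{2}$$

### C. Related work

**Learning measurements and dynamics.** A query here is a use of the destructive measurement $\{P_1,P_0\}$. Entangled probes are known to help in distinguishing projective measurements [7]. Das et al. [8] give an example in which the Fisher information of a detector grows quadratically with the number of uses. Neither result gives a query complexity as a function of the dimension.

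General channel tomography [3, 4] gives $O(d^2/\varepsilon^2)$ for our problem. Ref. [4] obtains Heisenberg scaling when Kraus rank times output dimension equals input dimension, whereas here that product is $2d$. Chen [9] estimates the state $U|o\rangle$ with $O(d^{3/2}/\varepsilon)$ queries by measuring the outputs jointly. Our target is $U^\dagger|o\rangle$, and each output yields one bit.

**Techniques used in the proofs.** Our training states are spin-squeezed states [10]. The two-term state in Note 4 is that of Yurke, McCall and Klauder [11]. Lemma 2 adapts the choice of purification used in noisy metrology [12, 13], and its single-shot part is a bound of Gill–Massar type [14]. Lemma 1 follows the classical proof of Hardy's inequality, and Lemma 4 is an argument of van Trees type [15]. Lemma 5 uses the entropy of asymmetry [16], and Lemma 6 uses a barrier potential as in Ref. [17].

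The upper bounds of Theorem 3 transfer known unitary estimation protocols to the fixed readout, by a simulation modelled on the local tests of Ref. [4]. The sine weights come from Ref. [18]. The fidelity $(Q+1)/d^2$ was obtained for $Q<d$ in Ref. [19].

## Supplementary Note 2. Problem setup

The outcome $y$ of a training state $\psi$ includes its click pattern $s\in\{0,1\}^k$. It has probability

$$p(y|u)=\langle\psi|E_y|\psi\rangle,\qquad E_y=P_{s_1}\otimes\dots\otimes P_{s_k}\otimes M_y,$$

where the $M_y$ with a given $s$ form a POVM on the reference.

The *record* consists of all outcomes so far and the learner's private randomness. By padding, we may assume that exactly $Q$ shots are used. If the Schmidt rank is at most $r$, the marginal $\sigma_t$ of shot $t$ is supported on an $r$-dimensional subspace $S_t$. This subspace is determined by the record at the time the training state is prepared.

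Multiplying the likelihoods of the training states shows that the complete record has a law of the form

$$p(y|u)=\mathrm{Tr}\big[T_y\,(P_{s_1}\otimes\dots\otimes P_{s_Q})\big],\qquad T_y\succeq0,\tag{3}$$

with $T_y$ independent of $u$.

Our adaptive protocols are built from the following experiment.

**Construction Rule 1 (Sweep).** Complete the current guess $e_0$ to an orthonormal basis $e_0,\dots,e_D$. Choose integers $T,M$ and amplitudes $\alpha_0,\dots,\alpha_T\ge0$ with $\sum_\ell\alpha_\ell^2=1$. Let $\bar\ell$ and $\Delta$ be the mean and variance of $\ell$ under the weights $\alpha_\ell^2$, and suppose that

$$g=\sum_{\ell<T}\alpha_\ell\alpha_{\ell+1}\sqrt{(\ell+1)(T-\ell)}>0.$$

For each $j\ge1$ and $\omega\in\{\pm1,\pm i\}$, query $M$ copies of $\sum_\ell\alpha_\ell|\ell\rangle$. Here $|\ell\rangle$ is the normalized symmetrization of $e_0^{\otimes\ell}\otimes(\omega e_j)^{\otimes(T-\ell)}$. Let $K_{j,\omega}$ be the average number of clicks per copy, and return

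$$Y=\frac1{4g}\sum_{j,\omega}\omega K_{j,\omega}\,e_j .$$

A sweep uses $4DMT$ shots and has Schmidt rank at most two.

We fix the phase of $u$ so that $u=ae_0+u_\perp$ with $a\ge0$. The error of $e_0$ is $x=1-a^2$. For any vector $z$, the guess $z/\|z\|$ has error at most $\|z-u\|^2$, because its error is the squared distance from $u$ to the line through $z$. If $z=0$, any guess satisfies this bound.

## Supplementary Note 3. Exact learning curves (Theorem 1)

**Lemma 1 (Hardy inequality).** Let $p\ge0$ be a polynomial in the entries of $P_1$, and let $\dim S=r$ with $1\le r\le d-2$. Then

$$(D-r)^2\int\frac p{x_S}\le\frac14\int\frac{|\nabla p|^2}p+D^2\int p.$$

**Lemma 2 (Information in one training state).** A training state whose shots are supported on $S_1,\dots,S_k$ has $\mathcal I(u)\le\sum_t1/x_{S_t}$. If $k=1$, then also $\mathcal I(u)\le1$, for any Schmidt rank.

**Lemma 3 (Accuracy of a sweep).** For fixed $u$ we have $\mathbb EY=au_\perp$ and

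$$\mathbb E\|Y-au_\perp\|^2\le\frac{da^2(x\bar\ell+2\Delta)+2a^2xT^2+x(T+2\Delta)}{4g^2M}.$$

If $T=1$, the numerator may be replaced by $da^2\bar\ell+1$.

### A. Proof of Theorem 1

**Lower bounds.** Suppose a subspace $S$ of dimension $r\le d-2$ is chosen as a function of a record with information $\mathcal I$. Apply Lemma 1 to each $p(y|\cdot)$ and sum over $y$:

$$(D-r)^2\,\mathbb E[1/x_S]\le D^2+\mathbb E\,\mathcal I.\tag{4}$$

Take $S=\mathrm{span}(\hat u)$ and use Jensen's inequality. This gives

$$\mathcal L\ge\frac{(D-1)^2}{D^2+\mathbb E\,\mathcal I_{\rm final}}.\tag{5}$$

By the chain rule for Fisher information, the information of a record is the expected sum of the informations of its training states. For single-shot data, Lemma 2 gives $\mathcal I_{\rm final}\le Q$, which proves the first bound.

For general data, define

$$Z_t=D^2+\sum_{t'<t}\mathbb E[1/x_{S_{t'}}].$$

The record that determines $S_t$ involves only completed training states, whose shots all precede $t$. By Lemma 2 its mean information is at most $Z_t-D^2$. Hence (4) gives

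$$Z_{t+1}\le\big(1+(D-r)^{-2}\big)Z_t .$$

It follows that $D^2+\mathbb E\,\mathcal I_{\rm final}\le Z_{Q+1}\le D^2e^{Q/(D-r)^2}$. Now (5) proves the second bound.

**Upper bounds.** Write $o_P$ for convergence in probability as $d\to\infty$. To estimate the overlap $a$ of a known vector, query it $\lceil d^{5/4}\rceil$ times and let $\hat a^2$ be the click frequency. Then

$$\mathbb E(\hat a-a)^2\le \mathbb E(\hat a^2-a^2)^2/a^2\le d^{-5/4}.$$

Start by doing this for $\lceil\ln d\rceil$ orthonormal vectors and keeping the one with the largest $\hat a$. By a union bound, all these estimates are accurate to $o_P(d^{-1/2})$. Any fixed number of coordinates of $\sqrt d\,u$ converge to independent Gaussians, so the kept vector has $da^2\to\infty$ in probability. In particular, $\hat a/a\to1$.

Fix $\delta>0$ and a number of rounds $L$, and put $h=\tau/(L+1)$. For an integer $B\ge2$, take $T=B^4$ and $\alpha_\ell=B^{-1/2}$ for $B^3\le\ell<B^3+B$, with all other amplitudes zero. As $B\to\infty$ we have $\bar\ell\sim B^3$, $\Delta\le B^2$ and $g^2\sim B^7$. We can therefore fix $B$ so that

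$$T(x\bar\ell+2\Delta)/g^2\le x+\delta\qquad\text{for all }x\in[0,1].$$

Take $M=\lfloor hd/(4T)\rfloor$. A sweep then costs at most $hd^2$ shots. Conditional on $u$ and the past, Lemma 3 gives

$$a^{-2}\,\mathbb E\|Y-au_\perp\|^2\le(x+\delta)/h+o_P(1).$$

Put $\gamma=h/(1+h)$ and form the candidate $z=\hat ae_0+\gamma Y/\hat a$. Its conditional mean squared distance from $u$ is

$$\begin{aligned}\mathbb E\|z-u\|^2&=(\hat a-a)^2+\Big(1-\frac{\gamma a}{\hat a}\Big)^2x+\frac{\gamma^2}{\hat a^2}\,\mathbb E\|Y-au_\perp\|^2\\&\le\frac x{1+h}+\delta+o_P(1).\end{aligned}\tag{6}$$

Estimate the overlap of $z/\|z\|$, and keep whichever of $z/\|z\|$ and $e_0$ has the larger estimate. The kept overlap is within $o_P(d^{-1/2})$ of the better one, so the condition $da^2\to\infty$ persists. Since errors are bounded by one, the new error $x'$ satisfies

$$\mathbb Ex'\le\frac{\mathbb Ex}{1+h}+\delta+o(1).$$

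After $L$ rounds we have used $Lhd^2+o(d^2)$ shots, which is at most $Q$ for large $d$. The error is at most $(1+h)^{-L}+L\delta+o(1)$. Letting $\delta\to0$ and then $L\to\infty$ gives $e^{-\tau}$.

For single-shot data, run one round with $T=1$ and any $h<\tau$. Now $g^2=\bar\ell(1-\bar\ell)$, so Lemma 3 gives

$$a^{-2}\,\mathbb E\|Y-au_\perp\|^2\le\frac1{h(1-\bar\ell)}+o_P(1).$$

The identity in (6) bounds the error by $(1+h)^{-2}\big(1+h/(1-\bar\ell)\big)+o(1)$. Letting $\bar\ell\to0$ and $h\to\tau$ gives $1/(1+\tau)$. ∎

### B. Proof of Lemma 1

Assume $p\not\equiv0$. Put $\kappa=D-r$ and $X=\nabla\ln x_S$. By (1),

$$|X|^2=4/x_S-4,\qquad\mathrm{div}X=4\kappa/x_S-4D.$$

Expand the following square and integrate its cross term by parts:

$$0\le\frac14\int p\,|\nabla\ln p+\kappa X|^2=\frac14\int\frac{|\nabla p|^2}p-\kappa^2\int\frac p{x_S}+(2\kappa D-\kappa^2)\int p .$$

There is no boundary term, because $\{x_S=0\}$ has real codimension at least four and $|X|$ grows like the inverse distance to that set. Finally, $2\kappa D-\kappa^2\le D^2$. ∎

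### C. Proof of Lemma 2

For the first claim we may assume every $x_{S_t}>0$. Put $w_t=\Pi^\perp_{S_t}u/x_{S_t}$. Then

$$w_t\perp S_t,\qquad P_1w_t=u,\qquad P_0w_t=w_t-u,\qquad\|w_t\|^2=1/x_{S_t}.$$

Fix a unit vector $\zeta\perp u$, and let $A_t=|w_t\rangle\langle\zeta|$ act on shot $t$. We have

$$\partial_\zeta P_1=-\partial_\zeta P_0=|u\rangle\langle\zeta|+|\zeta\rangle\langle u|.$$

Thus, for both $b=0$ and $b=1$, the operators $\partial_\zeta P_b$ and $P_bA_t+A_t^\dagger P_b$ have the same compression to $S_t$. Therefore

$$\partial_\zeta p(y|u)=2\,\mathrm{Re}\langle\psi|E_y|\phi_\zeta\rangle,\qquad\phi_\zeta=\sum_tA_t\psi .$$

Since $\phi_{i\zeta}=-i\phi_\zeta$, the Cauchy–Schwarz inequality gives

$$(\partial_\zeta p)^2+(\partial_{i\zeta}p)^2=4|\langle\psi|E_y|\phi_\zeta\rangle|^2\le4p\,\langle\phi_\zeta|E_y|\phi_\zeta\rangle .$$

The $E_y$ sum to the identity, so $\mathcal I\le\sum_j\|\phi_{\zeta_j}\|^2$.

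The vectors $A_t\psi$ are mutually orthogonal, because shot $t$ lies in $S_t^\perp$ for $A_t\psi$ and in $S_t$ for all the others. Hence

$$\|\phi_\zeta\|^2=\sum_t\frac{\langle\zeta|\sigma_t|\zeta\rangle}{x_{S_t}}.$$

Summing over $\zeta_j$ proves the first claim.

If $k=1$, then $p(y|u)=\mathrm{Tr}(\rho_yP_s)$, where the $\rho_y\succeq0$ with a given $s$ sum to $\sigma_1$. Positivity gives

$$\tfrac14|\nabla p|^2=\|P_0\rho_yu\|^2\le\mathrm{Tr}(\rho_yP_0)\,\mathrm{Tr}(\rho_yP_1).$$

Thus $\mathcal I\le\mathrm{Tr}(\sigma_1P_0)+\mathrm{Tr}(\sigma_1P_1)=1$. ∎

### D. Proof of Lemma 3

Fix $v=\omega e_j$, and put $u_j=\langle e_j|u\rangle$ and $b=\bar\omega u_j$. The compression of $P_1$ to $\mathrm{span}(e_0,v)$ is $E=|\tilde u\rangle\langle\tilde u|$, where $\tilde u=ae_0+bv$. Its sum over the $T$ shots is

$$G=|b|^2T+(a^2-|b|^2)\hat\ell+a(\bar bA+bA^\dagger).$$

Here $\hat\ell$ counts the shots in $e_0$, and $A=\sum_t(|e_0\rangle\langle v|)_t$ has expectation $g$. The click count $K$ of one copy therefore has mean

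$$\langle G\rangle=a^2\bar\ell+|b|^2(T-\bar\ell)+2ag\,\mathrm{Re}\,b .$$

Since $\sum_\omega\omega=0$ and $\sum_\omega\omega\,\mathrm{Re}(\bar\omega u_j)=2u_j$, we obtain $\mathbb EY=au_\perp$.

Next use $P_1^2=P_1$ and $E-E^2\preceq xE$:

$$\mathrm{Var}\,K=\mathrm{Var}\,G+\sum_t\langle(E-E^2)_t\rangle\le\mathrm{Var}\,G+x\langle G\rangle .$$

Because $\|\bar bA+bA^\dagger\|\le|b|T$, we also have

$$\mathrm{Var}\,G\le2(a^2+|b|^2)\Delta+2a^2|b|^2T^2 .$$

The variance of coordinate $j$ of $Y$ is the average of $\mathrm{Var}\,K$ over $\omega$, divided by $4g^2M$. Sum over $j$, using $\sum_{j\ge1}|u_j|^2=x$. For $T=1$, use $\mathrm{Var}\,K\le\langle G\rangle$ instead. ∎

## Supplementary Note 4. Query complexity (Theorem 2)

The three lemmas in this note hold for every Schmidt rank.

**Lemma 4 (Error versus clicks).** A learner with $Q$ shots and $\bar c$ expected clicks has

$$\mathcal L\ge\min\left\{\frac14,\ \frac{d^2}{16\,[\,2Q+\bar c\,(d+8Q/d)\,]}\right\}.$$

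**Lemma 5 (Resampling part of the target).** Let $\dim S\le d/4$, $u\notin S$ and $w=\Pi_S^\perp u/\sqrt{x_S}$. Consider a $k$-shot training state, and put $\Sigma=\sum_t\sigma_t$. Let $q(\cdot|u)$ be its outcome law when a Haar random unitary of $S^\perp$ is first applied to $u$. Then

$$\mathrm{KL}\big(p(\cdot|u)\,\|\,q(\cdot|u)\big)\le\big(2\langle w|\Sigma|w\rangle+4k/d\big)\ln d .$$

**Lemma 6 (Online choice of subspaces).** Suppose matrices $\Sigma_1,\Sigma_2,\dots\succeq0$ have total trace at most $Q$. There are nested subspaces $F_i$ of dimension at most $d/4$, each depending only on $\Sigma_1,\dots,\Sigma_i$, such that

$$\sum_i\Pi_{F_i}^\perp\Sigma_i\Pi_{F_i}^\perp\preceq\frac{48Q}{d}\,I .$$

### A. Proof of Theorem 2

**Upper bound.** Take $M=4000$, an odd $T\ge d$, and $\alpha_{(T\pm1)/2}=1/\sqrt2$. Then $\bar\ell=T/2$, $\Delta=1/4$ and $g=(T+1)/4$.

Run a sweep, and let $Y_0$ be the click frequency in $Md$ further queries of $e_0$. Take the new guess along $Y_0e_0+Y$. Its error $x'$ is at most $\|(Y_0e_0+Y)/a-u\|^2$, and $\mathrm{Var}\,Y_0\le x/(Md)$. Lemma 3 therefore gives

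$$\mathbb Ex'\le\frac{10}M\Big(x+\frac d{T^2}+\frac x{da^2}\Big).\tag{7}$$

To control the last term, begin each round by querying $e_0$ once. If there is no click, replace $e_0$ by a uniformly random vector before running the procedure above.

A random vector has $\Pr[da^2<1/32]\le1/32$. By (7), a round started from it ends with mean error at most $1/32+340/M$. The initial query clicks with probability $a^2$ and fails to click with probability $x$. Hence the whole round satisfies

$$\mathbb E[x'\mid x]\le\frac{10}M\Big(2x+\frac d{T^2}\Big)+x\Big(\frac1{32}+\frac{340}M\Big)\le\frac x8+\frac d{2T^2}.$$

Run $L=\lceil\log_8(2/\varepsilon^2)\rceil$ rounds. In round $i$, let $T_i$ be the least odd integer that is at least $\max\{d,\,2^{i-L+1}\sqrt d/\varepsilon\}$. The final error is at most

$$8^{-L}+\sum_{i\le L}8^{i-L}\,4^{L-i}\,\frac{\varepsilon^2}8\le\varepsilon^2 .$$

The cost is $O(d\sum_iT_i)=O(d^2L+d^{3/2}/\varepsilon)$.

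**Lower bounds for $r\le d/2$ and for high precision.** If $r\le d/2$, then $D-r\ge3d/8$, and Theorem 1 gives $Q=\Omega(d^2\log(1/\varepsilon))$.

For any $r$, Lemma 4 with $\bar c\le Q$ gives

$$Q(Q+d^2)=\Omega(d^3/\varepsilon^2).$$

This yields $Q=\Omega(d^{3/2}/\varepsilon)$ whenever $Q=\Omega(d^2)$. We have just shown the latter for $r\le d/2$, and the displayed bound itself forces it when $\varepsilon\le d^{-1/2}$.

**The bound $\Omega(d^2/\log d)$.** Let $u$ be uniform on the unit sphere. Apply Lemma 6 with $\Sigma_i$ equal to the sum of the marginals of the $i$-th training state. Stop the learner just before the first training state for which $x_{F_i}<1/16$.

Let $\mathbb P$ be the joint law of $u$ and the stopped record. Let $\mathbb P'$ be the corresponding law when the $i$-th outcome is drawn from the law $q$ of Lemma 5, with $S=F_i$. Before stopping, the unit vectors $w_i$ of that lemma satisfy

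$$\sum_i\langle w_i|\Sigma_i|w_i\rangle\le16\sum_i\langle u|\Pi^\perp_{F_i}\Sigma_i\Pi^\perp_{F_i}|u\rangle\le768\,Q/d .$$

The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P\|\mathbb P')=O(Q\ln d/d)$.

Let $\mathcal A$ be the event that the learner is stopped or ends with error below $1/16$. Since $\varepsilon^2\le1/32$, Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$.

Under $\mathbb P'$, the $i$-th outcome depends on $u$ only through its projection onto $F_i$. Extend the last $F_i$ to a subspace $F$ of dimension $d/2$, containing $\hat u$ if the learner was not stopped. Then $F$ is spanned by orthonormal vectors, each chosen using only independent randomness and the coordinates of $u$ along the earlier vectors. By unitary invariance, $x_F\sim\mathrm{Beta}(d/2,d/2)$. Since $\mathcal A$ implies $x_F<1/16$,

$$\mathbb P'(\mathcal A)\le\Pr[\mathrm{Bin}(d-1,1/16)\ge d/2]\le2^d\,16^{-d/2}=2^{-d}.$$

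Data processing now gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge(d/2-1)\ln2$. Hence $Q=\Omega(d^2/\log d)$. ∎

### B. Proof of Lemma 4

**Reduction to highest weight vectors.** Use a basis $|0\rangle=|o\rangle,|1\rangle,\dots,|D\rangle$. The product of projectors in (3) equals $U^{\dagger\otimes Q}O_sU^{\otimes Q}$, where $O_s$ is the corresponding product of $O$ and $I-O$.

Decompose $T_y$ into rank-one terms $|\psi\rangle\langle\psi|$. Decompose the range of $O_s$ into irreducible subspaces of the stabilizer $\mathbb U(D)$ of $|0\rangle$. The projector onto such a subspace is a positive multiple of the $\mathbb U(D)$-average of $|\eta\rangle\langle\eta|$, where $\eta$ is its highest weight vector.

Left multiplication of $U$ by this stabilizer does not change $u$. The joint law of $y$ and $u$ is therefore a mixture of laws in which $y$ is fixed and $U$ has density $|\phi|^2$, with

$$\phi(U)=\langle\eta|U^{\otimes Q}|\psi\rangle,\qquad\int|\phi|^2=1 .$$

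Fix one component. Let $c$ be its number of clicks and $\mu$ the weight of $\eta$.

**A bound on derivatives.** Put $\mathcal B=\{d/2,\dots,D\}$ and $b=|\mathcal B|=d/2$. Let $X$ range over the $2b$ derivatives along $U\mapsto e^{\theta A}U$, where

$$A=|0\rangle\langle j|-|j\rangle\langle0|\quad\text{or}\quad A=i\big(|0\rangle\langle j|+|j\rangle\langle0|\big),\qquad j\in\mathcal B.$$

The operator $\Gamma=\int U^{\otimes Q}|\psi\rangle\langle\psi|U^{\dagger\otimes Q}\,dU$ commutes with the action of $\mathbb U(d)$. Thus $\eta'=\Gamma^{1/2}\eta$ is a unit highest weight vector of weight $\mu$, with $E_{00}\eta'=c\eta'$. Writing $C_J$ for the Casimir operator on the index set $J$, we have

$$\begin{aligned}\sum_X\int|X\phi|^2&=2\sum_{j\in\mathcal B}\langle\eta'|E_{0j}E_{j0}+E_{j0}E_{0j}|\eta'\rangle\\&=2\langle\eta'|C_{\mathcal B\cup\{0\}}-C_{\mathcal B}-c^2|\eta'\rangle .\end{aligned}$$

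For the unitary group on $\mathcal B$, the vector $\eta'$ has highest weight $\nu=(\mu_{d/2},\dots,\mu_D)$. Since $\mu$ is nonincreasing, $\nu_1\le2Q/d$.

By the branching rule, every diagram of the group on $\mathcal B\cup\{0\}$ that occurs in $\eta'$ has rows $\nu_j+c_j$, where $c_j\ge0$, $\sum_jc_j=c$ and $\nu_{b+1}=0$. On the corresponding component,

$$\begin{aligned}C_{\mathcal B\cup\{0\}}-C_{\mathcal B}-c^2&=\sum_j\big[\nu_j+2\nu_jc_j+c_j^2+c_j(b+2-2j)\big]-c^2\\&\le Q+2c\nu_1+cb .\end{aligned}$$

Hence

$$\sum_X\int|X\phi|^2\le\mathcal K(c):=2Q+c(d+8Q/d).$$

**Integration by parts.** Put $z=U\hat u$, so that the error is $x=1-|z_0|^2$. Direct differentiation gives

$$\sum_X(Xx)^2=4|z_0|^2\sum_{j\in\mathcal B}|z_j|^2\le4x,$$

$$\sum_XX^2x=4\sum_{j\in\mathcal B}\big(|z_0|^2-|z_j|^2\big)\ge4\big(b-(b+1)x\big).$$

Integrate the second inequality against $|\phi|^2$, move one derivative onto $|\phi|^2$, and average over the mixture. The Cauchy–Schwarz inequality yields

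$$b-(b+1)\mathcal L\le\sqrt{\mathcal K(\bar c)\,\mathcal L}.$$

If $\mathcal L\le1/4$, the left side is at least $d/4$. ∎

### C. Proof of Lemma 5

Put $m=\dim S^\perp$. Let $\mathbb U(m)$ act on $S^\perp$ in every shot, and let $\mathbb U(m-1)$ be the stabilizer of $w$. Write $\rho$ and $\bar\rho$ for the averages of the training state over $\mathbb U(m-1)$ and $\mathbb U(m)$, respectively.

The laws $p$ and $q$ arise by applying the same POVM $\{E_y\}$ to $\rho$ and $\bar\rho$. By data processing and the invariance of $\ln\bar\rho$,

$$\mathrm{KL}(p\|q)\le\mathrm{Tr}\,\rho(\ln\rho-\ln\bar\rho)=\mathrm H(\bar\rho)-\mathrm H(\rho).$$

Let $\lambda$ and $\mu$ be the diagrams of the two groups, measured on $\rho$. The number of shots in $w$ is $N=|\lambda|-|\mu|$, so $\mathbb EN=\langle w|\Sigma|w\rangle$.

The state $\rho$ is block diagonal in $\mu$. Dephasing it in $\lambda$ raises its entropy by at most $\mathrm H(\lambda|\mu)$. Each resulting block is the maximally mixed state on $V_\mu^{m-1}$ tensored with a state on the multiplicity space. Averaging over $\mathbb U(m)$ replaces the first factor by the maximally mixed state on $V^m_\lambda$, and $\bar\rho$ is the mixture of these new blocks. The entropy of a mixture is at most the mean entropy plus the entropy of the weights, with equality for orthogonal blocks. Consequently,

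$$\mathrm H(\bar\rho)-\mathrm H(\rho)\le\mathrm H(\lambda|\mu)+\mathbb E\ln\frac{d^m_\lambda}{d^{m-1}_\mu}.$$

By (2), the weights

$$\pi(\lambda|\mu)=(1-d^{-2})^m\,d^{-2N}\,\frac{d_\lambda^m}{d^m_\mu}$$

form a probability distribution on $\lambda\succ\mu$. Using $\mathrm H(\lambda|\mu)\le-\mathbb E\ln\pi(\lambda|\mu)$ and the second formula in (2), we obtain

$$\mathrm{KL}(p\|q)\le-m\ln(1-d^{-2})+2\,\mathbb EN\ln d+\mathbb E\sum_{j<m}\frac{\mu_j}{m-j}.$$

The first term is at most $2/d$. Chebyshev's sum inequality bounds the last term by $k(1+\ln d)/(m-1)$. Since $m\ge3d/4$ and $d\ge8$, these two terms total at most $4k\ln d/d$. ∎

### D. Proof of Lemma 6

Put $z=48Q/d$. We maintain a subspace $F$ and a running sum $\Lambda\prec zI$, both initially zero. Let $R$ be the compression of $(zI-\Lambda)^{-1}$ to $F^\perp$. We also maintain $R\preceq2I/z$.

Since $R\succeq I/z$, the potential $\Phi=\mathrm{Tr}_{F^\perp}(R-I/z)$ is nonnegative and cannot increase when $F$ grows. It starts at zero. When $\Sigma_i$ arrives, perform three steps.

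1. Add to $F$ the eigenvectors of $\Sigma_i$ with eigenvalue above $z/4$. There are at most $4\,\mathrm{Tr}\Sigma_i/z$ of them. Call the resulting subspace $F_i$.
2. Add $\Sigma'=\Pi_{F_i}^\perp\Sigma_i\Pi_{F_i}^\perp\preceq zI/4$ to $\Lambda$. The Schur complement $R^{-1}$ becomes $R^{-1}-\Sigma'\succeq zI/4$, so $\Lambda\prec zI$ still holds. The potential increases by $\mathrm{Tr}(R_{\rm new}\Sigma'R)\le8\,\mathrm{Tr}\Sigma_i/z^2$.
3. Add to $F$ the eigenvectors of the new $R$ with eigenvalue above $2/z$. Each lowers $\Phi$ by more than $1/z$.

In total, step 1 adds at most $4Q/z$ dimensions and step 3 adds at most $8Q/z$. Their sum is $d/4$. ∎

## Supplementary Note 5. Fixed training data (Theorem 3)

**Lemma 7 (Unitary estimation through the fixed readout).** Let $(p_\lambda)$ be a probability distribution on diagrams with $Q$ boxes and at most $d$ rows. Then

$$\mathcal L^{\rm fixed}_d(Q)\le1-\mathcal F,\qquad\mathcal F=\frac1{d^2}\sum_\nu\Big(\sum_{i=1}^d\sqrt{p_{\nu-\square_i}}\Big)^2 .$$

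Here $\nu$ has $Q+1$ boxes and at most $d$ rows, $\square_i$ is a box in row $i$, and $p$ vanishes on invalid diagrams.

### A. Proof of Theorem 3

**Lower bounds.** For fixed data, the subspaces $S_t$ are independent of $u$. Thus $x_{S_t}\sim\mathrm{Beta}(d-r,r)$, and $\mathbb E[1/x_{S_t}]=D/(D-r)$ for $r\le d-2$. Lemma 2 and (5) give the first claim.

For any $r$, fixed data has $\bar c=Q/d$. Lemma 4 then gives $\mathcal L=\Omega(\min\{1,d^4/Q^2\})$.

**Upper bounds.** For the Heisenberg rate we may assume $G=\lfloor Q/d^2\rfloor\ge2$. Choose $t_2,\dots,t_d$ independently in $\{1,\dots,G-1\}$, with probabilities $(2/G)\sin^2(\pi t/G)$. Set

$$\lambda_i=(d-i)G+t_i\quad(i\ge2),\qquad\lambda_1=Q-\sum_{i\ge2}\lambda_i\ge Gd.$$

The rows strictly decrease, so every $\lambda+\square_i$ is a valid diagram. The $d$ vectors $(\sqrt{p_{\nu-\square_i}})_\nu$ are therefore unit vectors. Shifting one sine profile by one step gives overlap $\cos(\pi/G)$, so their pairwise inner products are at least $\cos^2(\pi/G)$. Hence

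$$1-\mathcal F\le\pi^2/G^2=O(d^4/Q^2).$$

For the last claim, take $p_\lambda=f_\lambda^2/(Q!\,\beta_Q)$, where $\beta_Q$ is the Plancherel probability of having at most $d$ rows. The branching identity $\sum_if_{\nu-\square_i}=f_\nu$ gives

$$\mathcal F=\frac{Q+1}{d^2}\cdot\frac{\beta_{Q+1}}{\beta_Q}.$$

Under the Plancherel measure, the number of rows divided by $\sqrt Q$ tends to $2$ in probability [20]. If $\tau<1/4$, then $\beta_Q,\beta_{Q+1}\to1$, and so $\mathcal F\to\tau$. ∎

### B. Proof of Lemma 7

Write $d_\lambda=d^d_\lambda$, and let $U_\lambda$ and $\chi_\lambda$ denote the representation and its character. Use the canonical purification of

$$\Lambda=\bigoplus_\lambda\frac{p_\lambda}{d_\lambda f_\lambda}I$$

as the training state. Up to a transpose, which we absorb into the learner's measurement, pattern $s$ leaves the reference in the unnormalized state

$$\Lambda^{1/2}U^{\dagger\otimes Q}O_sU^{\otimes Q}\Lambda^{1/2}.$$

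The learner first measures the orthogonal Young idempotents $Z_{s,\mathsf t}$ for permutations of the unclicked positions, indexed by standard tableaux $\mathsf t$. These commute with $\Lambda$, $U^{\otimes Q}$ and $O_s$. The measurement thus replaces $O_s$ by $O_sZ_{s,\mathsf t}$. When nonzero, this operator projects onto a single copy of $V^D_\mu$, where $\mu$ is the shape of $\mathsf t$.

Fix isometric intertwiners $\iota_{\lambda\mu}:V^D_\mu\to V^d_\lambda$. By Schur's lemma, that copy is the range of an isometry

$$\bigoplus_{\lambda\succ\mu}\iota_{\lambda\mu}\otimes\xi_\lambda,$$

where the vectors $\xi_\lambda\in W_\lambda$ are known from $(s,\mathsf t)$.

Let $n_\mu$ be the number of pairs $(s,\mathsf t)$ of shape $\mu$. The corresponding copies are mapped onto one another by partial isometries in the permutation algebra, so $\|\xi_\lambda\|$ is the same for all of them. Together they form an orthogonal decomposition of the $\mu$-isotypic subspace. It follows that $\|\xi_\lambda\|^2=f_\lambda/n_\mu$.

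Identify $V^d_\lambda\otimes\xi_\lambda/\|\xi_\lambda\|$ with $V^d_\lambda$, and sum over the $n_\mu$ outcomes. The reference is then in the unnormalized state $B_\mu B_\mu^\dagger$, where

$$B_\mu=\bigoplus_{\lambda\succ\mu}\sqrt{p_\lambda/d_\lambda}\;U_\lambda^\dagger\iota_{\lambda\mu}.$$

The learner measures $C_\mu(V)C_\mu(V)^\dagger\,dV$, where

$$C_\mu(V)=\bigoplus_{\lambda\succ\mu}\sqrt{d_\lambda/d^D_\mu}\;V_\lambda^\dagger\iota_{\lambda\mu}.$$

This is a POVM by Schur orthogonality. The output is $\hat u=V^\dagger o$.

With $W=VU^\dagger$, the density of the outcome is

$$\sum_\mu\frac1{d^D_\mu}\Big\|\sum_{\lambda\succ\mu}\sqrt{p_\lambda}\,\iota_{\lambda\mu}^\dagger V_\lambda U_\lambda^\dagger\iota_{\lambda\mu}\Big\|_{\rm F}^2=\int_{\mathbb U(D)}\Big|\sum_\lambda\sqrt{p_\lambda}\,\chi_\lambda(KW)\Big|^2dK ,$$

where the equality is Schur orthogonality for $\mathbb U(D)$.

The fidelity $|\langle o|W|o\rangle|^2$ is unchanged by $W\mapsto KW$. We may therefore compute its mean under the density $|\sum_\lambda\sqrt{p_\lambda}\chi_\lambda(W)|^2$. Under this density, the Pieri rule and orthonormality of characters give $\mathbb E|\mathrm{Tr}W|^2=d^2\mathcal F$. The density is conjugation invariant, so

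$$\mathbb E|\langle o|W|o\rangle|^2=\frac{d+\mathbb E|\mathrm{Tr}W|^2}{d(d+1)}=\frac{1+d\mathcal F}{d+1}\ge\mathcal F .$$

∎

## References

1. K. Sharma et al., Reformulation of the no-free-lunch theorem for entangled datasets, *Phys. Rev. Lett.* 128, 070501 (2022).
2. X. Wang, Y. Du, Z. Tu, Y. Luo, X. Yuan and D. Tao, Transition role of entangled data in quantum machine learning, arXiv:2306.03481.
3. A. A. Mele and L. Bittel, Optimal learning of quantum channels in diamond distance, arXiv:2512.10214.
4. K. Chen, N. Yu and Z. Zhang, Quantum channel tomography and estimation by local test, arXiv:2512.13614.
5. J. Haah, R. Kothari, R. O'Donnell and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS (2023).
6. R. Goodman and N. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).
7. Z. Ji, Y. Feng, R. Duan and M. Ying, *Phys. Rev. Lett.* 96, 200401 (2006).
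8. A. Das et al., Precision bounds for characterising quantum measurements, arXiv:2512.20091.
9. K. Chen, Inverse-free quantum state estimation with Heisenberg scaling, arXiv:2510.25750.
10. M. Kitagawa and M. Ueda, *Phys. Rev. A* 47, 5138 (1993).
11. B. Yurke, S. McCall and J. Klauder, *Phys. Rev. A* 33, 4033 (1986).
12. A. Fujiwara and H. Imai, *J. Phys. A* 41, 255304 (2008).
13. R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, *Nat. Commun.* 3, 1063 (2012).
14. R. Gill and S. Massar, *Phys. Rev. A* 61, 042312 (2000).
15. R. Gill and B. Levit, *Bernoulli* 1, 59 (1995).
16. G. Gour, I. Marvian and R. Spekkens, *Phys. Rev. A* 80, 012307 (2009).
17. J. Batson, D. Spielman and N. Srivastava, *SIAM J. Comput.* 41, 1704 (2012).
18. Y. Yang, R. Renner and G. Chiribella, *Phys. Rev. Lett.* 125, 210501 (2020).
19. S. Yoshida, Y. Koizumi, M. Studziński, M. T. Quintino and M. Murao, One-to-one correspondence between deterministic port-based teleportation and unitary estimation, arXiv:2408.11902.
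20. A. Vershik and S. Kerov, *Soviet Math. Dokl.* 18, 527 (1977).
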